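\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short convergence proof for the distributed synchronous algorithm for semi-definite programming with diagonal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the distributed synchronous algorithm of Jiang, Zeng, Sun and Chen converges almost surely to the optimal solutions of a semi-definite program with diagonal constraints. The known argument computes the Jacobian of the iteration, compares its spectrum with that of a Gauss--Seidel matrix, and applies the center-stable manifold theorem. We replace these steps by one quadratic inequality for the difference of two trajectories. One application of Sard's theorem supplies everything that is needed about the critical points. The original statement needs two corrections, as we show by examples: the columns cannot all start at the same vector, and a null set of coefficient matrices must be excluded. We prove the corrected statement for every network. The excluded set is null among the matrices with the sparsity pattern of that network, so the result applies to sparse problems.
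\end{abstract}

\begin{IEEEkeywords}
Semi-definite programming with diagonal constraints, Burer--Monteiro factorization, saddle avoidance, distributed optimization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{emi-definite} programming (SDP) with diagonal constraints is the standard relaxation of the maximum cut problem \cite{GW}, and it is also used in synchronization and community detection. Large instances are usually solved through the Burer--Monteiro factorization \cite{BM}, which writes the $n\times n$ variable as $V'V$ for a $p\times n$ matrix $V$ with unit columns. The optimal value is unchanged if $p>\sqrt{2n}$ \cite{Barvinok,Pataki}, but the problem is no longer convex.

Boumal, Voroninski and Bandeira \cite{BVB16,BVB20} showed that, for such $p$ and almost every coefficient matrix, each non-optimal critical point is a strict saddle. O'Carroll, Srinivas and Vijayaraghavan \cite{OSV} showed that exceptional matrices exist. The matrices with a prescribed zero entry form a null set, so the generic guarantee does not apply to a sparse problem. The guarantees for a fixed matrix use further hypotheses, such as $p>n/2$ \cite{BVB20}, generic constraint matrices \cite{Cifuentes}, or small rank-width and a non-flatness condition \cite{Wu}.

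The closest earlier proof is due to Wang, Chang and Kolter \cite[Theorem 3.5]{WCK}, who treat the centralized Mixing method with a step size for almost every matrix. They derive the Jacobian of a sweep and show that, at a rank-deficient point, its spectrum contains that of a Gauss--Seidel matrix. Following \cite{Lee}, they prove that this matrix has spectral radius greater than one at a non-optimal point. They conclude with the generic rank deficiency from \cite{BVB16} and the center-stable manifold theorem, which remains the usual tool for saddle avoidance \cite{MB}. Jiang, Zeng, Sun and Chen \cite{JZSC} distribute the method over a network. Their main result, \cite[Theorem 3.1]{JZSC}, asserts almost sure convergence to the optimal solutions, and its proof imports this chain of results.

In this paper, we prove the convergence theorem directly. The contributions are the following.
\begin{itemize}
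\item We derive saddle avoidance from two elementary descent inequalities. The proof needs no formula for the Jacobian, no information on its eigenvalues and no invariant manifold. It also does not require the trajectory to converge to a point.
\item We show that, for almost all weights on any sparsity pattern, critical points with the same Lagrange multiplier have Hessians of the same inertia. This replaces the dimension count of \cite{BVB16}. To our knowledge, the resulting guarantee for a fixed pattern is new.
\item We show that \cite[Theorem 3.1]{JZSC} cannot be proved exactly as printed. Its initial point is a fixed point of the iteration, and it omits the words ``almost every matrix'' that appear in \cite{BVB16,WCK}. We give a counterexample for each defect, and we add no restriction beyond these two corrections.
\end{itemize}

Section \ref{sec_not} fixes the notation and lists the three classical facts that we use. Section \ref{sec_prob} describes the problem and the algorithm and states the results, which are proved in Section \ref{sec_proof}. Section \ref{sec_ex} contains the counterexamples, and Section \ref{sec_con} concludes.

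\section{Mathematical Notations}\label{sec_not}
We write $A'$ for the transpose of $A$, $\langle A,B\rangle=\tr(A'B)$, and $\|\cdot\|$ for the associated norm. The $j$th column of $V$ is $v_j$, and $\|M_{j,:}\|_1$ is the sum of the absolute values in row $j$ of $M$. The inertia of a quadratic form is the triple of its numbers of positive, negative and zero eigenvalues. Put
\begin{align*}
\Omega&=\{V\in\mathbb R^{p\times n}:\|v_j\|=1\text{ for all }j\},\\
T_V&=\{\xi\in\mathbb R^{p\times n}:v_j'\xi_j=0\text{ for all }j\}.
\end{align*}
Thus $\Omega$ is a product of spheres and $T_V$ is its tangent space at $V$. The orthogonal projection onto $T_V$ is $\Pi_V$. Its kernel consists of the matrices $VD$ with $D$ diagonal. Null sets and densities on $\Omega$ refer to the surface measure.

The proof of the main theorem uses the following facts.
\begin{itemize}
\item[(F1)] A measurable set of positive measure has a point of density one (Lebesgue).
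\item[(F2)] Almost every point of the target of a smooth map between manifolds is a regular value, that is, the differential is onto at each of its preimages (Sard).
\item[(F3)] The common zero set of a family of real polynomials is a finite union of smooth submanifolds (Whitney \cite{Whitney}; see also \cite[\S2]{Milnor}).
\end{itemize}

\section{Problem Description and Distributed Algorithm}\label{sec_prob}
In this section, we recall the setting of \cite{JZSC} and state the convergence theorem.

\subsection{Problem description and transformation}
There are $m$ agents. Agent $i$ holds an index set $J_i$, and these sets cover $\{1,\dots,n\}$. It knows a symmetric $n\times n$ matrix $M^i$ supported on $J_i\times J_i$. With $M=\sum_iM^i$, the problem is
\begin{equation}\label{sdp}
\min_{X\succeq0}\ \langle M,X\rangle\quad\text{s.t.}\quad X_{jj}=1,\quad j=1,\dots,n.
\end{equation}
The diagonals of the $M^i$ only add a constant, and we take them to be zero. Hence $M$ belongs to the linear space $\mathcal L$ of symmetric matrices that have zero diagonal and are supported on $\bigcup_iJ_i\times J_i$. The factorized problem is
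\begin{equation}\label{bm}
\min_{V\in\Omega}\ f(V),\qquad f(V)=\langle M,V'V\rangle .
\end{equation}
Agent $i$ stores a copy $v_j^i$ of $v_j$ for each $j\in J_i$. The distributed problem of \cite{JZSC} is \eqref{bm} written in these copies, with the constraint that they agree.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(1)] The agents form a rooted tree, in which parents have smaller labels than their children. The holders of each index $j$ form a subtree, whose top agent is called the owner of $j$.
\item[(2)] $p(p+1)/2>n$.
\end{itemize}
\end{assumption}

\begin{remark}
Part (1) is the setting analyzed in \cite{JZSC}, where each agent has one parent. Part (2) follows from the condition $p>\sqrt{2n}$ imposed there. That paper also assumes that $M$ is entrywise non-negative, which we do not need. The non-negative matrices form a full-dimensional orthant of $\mathcal L$, so a statement about almost every $M\in\mathcal L$ covers almost all of them.
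\end{remark}

\subsection{Distributed synchronous optimization algorithm}
The distributed synchronous algorithm (DSA) starts from copies of the columns of some $V(0)\in\Omega$. In each iteration the agents act in the order $m,\dots,1$, and each goes through the indices that it owns in increasing order. For index $j$, partial sums are passed up the subtree of holders, so that the owner obtains
\begin{equation}\label{msg}
g_j=\sum_{i:\,j\in J_i}\ \sum_{l\in J_i}M^i_{jl}v^i_l .
\end{equation}
The sums use the current copies, as in the proof of \cite[Lemma 4.1]{JZSC}. The owner replaces $v_j$ by $(v_j-\theta_jg_j)/\|v_j-\theta_jg_j\|$ and sends the new value to the other holders. The step sizes are constants with
\begin{equation}\label{step}
\theta_j>0,\qquad\theta_j\sum_{i:\,j\in J_i}\|M^i_{j,:}\|_1<1 .
\end{equation}
In \cite{JZSC}, agents that share an index are neighbors, and this sum is written over the owner and its children. Let $V(t)$ be the matrix of the owners' columns after $t$ iterations.

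\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. For almost every $M\in\mathcal L$, the following is true for all step sizes satisfying \eqref{step}. If $V(0)$ is drawn from a distribution with a density on $\Omega$, then almost surely $V(t)$ converges to the set of global optimal solutions of \eqref{bm}, and $V(t)'V(t)$ converges to the set of optimal solutions of \eqref{sdp}.
\end{theorem}

The argument in \cite{JZSC} takes as a premise that every non-optimal critical point is a strict saddle, meaning that its Hessian has a negative eigenvalue. Our lemmas, combined with a standard convergence theorem, also cover each individual matrix with this property.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} and \eqref{step} hold, and let $M\in\mathcal L$ be arbitrary. Then $V(t)$ converges to a single critical point. If $V(0)$ has a density, this point is almost surely not a strict saddle. In particular, the conclusion of Theorem \ref{main} holds for every $M$ whose non-optimal critical points are strict saddles.
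\end{corollary}

\section{Theoretical Analysis}\label{sec_proof}
In this section, we establish the descent properties of DSA, then study its trajectories near saddles, and finally describe the critical points for generic weights.

Half of the Riemannian gradient of $f$ is
\[
G(V)=\Pi_V(VM)=V\big(M+\diag\lambda(V)\big),
\]
where $\lambda_j(V)=-\sum_lM_{jl}v_j'v_l$. The point $V$ is critical if $G(V)=0$, and we then call $\lambda(V)$ a \emph{multiplier}. To a multiplier $\lambda$ we attach
\begin{gather*}
S=M+\diag\lambda,\qquad Q(Z)=\langle ZS,Z\rangle\quad(Z\in\mathbb R^{p\times n}),\\
K_\lambda=\{V\in\Omega:VS=0\}.
\end{gather*}
The compact set $K_\lambda$ consists of the critical points with multiplier $\lambda$. For $V\in K_\lambda$ and $W\in\Omega$, the equation $VS=0$ gives
\begin{equation}\label{exact}
\begin{aligned}
f(W)&=Q(W-V)-\tr S,\\
G(W)&=\Pi_W\big((W-V)S\big).
\end{aligned}
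\end{equation}
The restriction of $Q$ to $T_V$ is represented by the self-adjoint operator $H_V\xi=\Pi_V(\xi S)$, which is half of the Riemannian Hessian.

\subsection{Descent properties of the synchronous algorithm}
The compact form, the descent identity and the invertibility in the first lemma are known from \cite{WCK,JZSC}. We include their proofs.

\begin{lemma}\label{lem_desc}
There is a diffeomorphism $h$ of $\Omega$ such that $V(t+1)=h(V(t))$. It fixes every critical point, and there are $c,C>0$ such that, for all $V\in\Omega$,
\begin{align}
f(V)-f(h(V))&\ge c\|h(V)-V\|^2,\label{dec}\\
\|G(V)\|&\le C\|h(V)-V\|.\label{grad}
\end{align}
\end{lemma}

\textbf{Proof:} All copies of a column agree after each update, so \eqref{msg} equals $\sum_lM_{jl}v_l$ at the current columns. Number the columns in the order of their updates. One iteration $V\mapsto V^+=h(V)$ is then
\begin{equation}\label{sweep}
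y_jv_j^+=v_j-\theta_jg_j,\quad
g_j=\sum_{l<j}M_{jl}v_l^++\sum_{l>j}M_{jl}v_l,
\end{equation}
where $y_j=\|v_j-\theta_jg_j\|$. By \eqref{step}, the vector $a=\theta_jg_j$ has norm less than one, so $0<y_j<2$. Moreover, $a$ depends only on the other current columns. The update of column $j$ therefore has the smooth inverse $u\mapsto a+yu$, where
\[
y=-a'u+\sqrt{(a'u)^2+1-\|a\|^2}
\]
is the only positive root of $\|a+yu\|=1$. Hence $h$ is a diffeomorphism. At a critical point, induction on $j$ shows that $a$ is parallel to $v_j$, so that $v_j^+=v_j$.

Since $\theta_jg_j=v_j-y_jv_j^+$, the update of column $j$ lowers $f$ by
\[
2g_j'(v_j-v_j^+)=\frac{1+y_j}{\theta_j}\|v_j^+-v_j\|^2 .
\]
Summing over $j$ gives \eqref{dec}. For the same reason, the component of $g_j$ orthogonal to $v_j$ has norm at most $2\|v_j^+-v_j\|/\theta_j$. Column $j$ of $VM$ differs from $g_j$ by $\sum_{l<j}M_{jl}(v_l-v_l^+)$, and \eqref{grad} follows. $\hfill\blacksquare$

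\subsection{Escape from saddle points}
We next compare two trajectories through an indefinite quadratic form. Cone arguments of this kind go back to Hadamard, and indefinite Lyapunov functions of pairs of points appear in \cite{Lewowicz}. The decrease of the Hessian form along linearized coordinate descent is used in \cite[\S5.3]{Lee}. Our observation is that \eqref{dec} and \eqref{grad} already make $Q+\gamma\|\cdot\|^2$ a suitable form for the nonlinear map.

\begin{lemma}\label{lem_cone}
Let $K\subset K_\lambda$ be compact. Suppose that the operators $H_V$, $V\in K$, have the same rank and that each has a negative eigenvalue. Then $K$ has a neighborhood $N$ such that the initial points whose trajectories eventually stay in $N$ form a null set.
\end{lemma}

\textbf{Proof:} By continuity, compactness and constant rank, the non-zero eigenvalues of all these $H_V$ have modulus at least some $\sigma>0$. Take $V\in K$ and $0\ne\xi\in T_V$. Let $A$ be the differential of $h$ at $V$, and put $d=A\xi-\xi$. Apply \eqref{dec} and \eqref{grad} along a curve $V+s\xi+o(s)$ in $\Omega$, use \eqref{exact}, and let $s\to0$. This gives
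\[
Q(A\xi)\le Q(\xi)-c\|d\|^2,\qquad\|H_V\xi\|\le C\|d\|,
\]
and hence $|Q(\xi)|\le\|H_V\xi\|^2/\sigma\le C^2\|d\|^2/\sigma$. For $\eta>0$ we also have
\[
\|A\xi\|^2\le(1+\eta)\|\xi\|^2+(1+1/\eta)\|d\|^2 .
\]
Choose first $\eta>0$ and then $\gamma\in(0,\sigma)$ so small that $2\eta C^2/\sigma+\gamma(1+1/\eta)\le c$. Set
\[
q(Z)=Q(Z)+\gamma\|Z\|^2,\qquad\rho=1+2\eta .
\]
Adding the estimates above yields
\begin{equation}\label{lin}
q(A\xi)-\rho\,q(\xi)\le-\gamma\eta\|\xi\|^2<0 .
\end{equation}

We claim that, for all $V,W$ in a small closed neighborhood $N$ of $K$ with $q(W-V)<0$,
\begin{equation}\label{cone}
q\big(h(W)-h(V)\big)\le\rho\,q(W-V).
\end{equation}
Otherwise there are violating pairs $(V_k,W_k)$ that converge to some $(V,W)\in K\times K$. As $(W-V)S=0$, we get $\gamma\|W-V\|^2=q(W-V)\le0$, so $W=V$. Along a subsequence, $(W_k-V_k)/\|W_k-V_k\|$ tends to a unit vector $\xi\in T_V$. Since $h$ is smooth, $(h(W_k)-h(V_k))/\|W_k-V_k\|$ tends to $A\xi$. Thus $q(A\xi)\ge\rho\,q(\xi)$, which contradicts \eqref{lin}. The claim follows.

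Because $\gamma<\sigma$, the form $q$ takes a negative value on $T_V$ for each $V\in K$. Shrink $N$ so that this holds for each $V\in N$. Let $\Gamma$ be the closed set of points whose whole trajectory lies in $N$. Then
\[
q(W-V)\ge0\qquad\text{for all }V,W\in\Gamma,
\]
since otherwise iterating \eqref{cone} would make $q$ unbounded on a bounded set.

If $\Gamma$ had positive measure, it would contain a density point $V$ by (F1). Every unit vector of $T_V$ would be a limit of vectors $(W-V)/\|W-V\|$ with $W\in\Gamma$, because in a chart $\Gamma$ cannot miss the tip of an open cone at $V$. Then $q\ge0$ on $T_V$, contrary to the choice of $N$. So $\Gamma$ is null. As $h$ is a diffeomorphism, $\bigcup_{t\ge0}h^{-t}(\Gamma)$ is null too. $\hfill\blacksquare$

\subsection{Critical points for almost all weights}
The only property of the network that the next lemma uses is that $DM+MD\in\mathcal L$ whenever $M\in\mathcal L$ and $D$ is diagonal.

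\begin{lemma}\label{lem_gen}
For almost every $M\in\mathcal L$:
\begin{itemize}
\item[(a)] for each multiplier $\lambda$, the inertia of $H_V$ is the same for all $V\in K_\lambda$;
\item[(b)] there are at most countably many multipliers.
\end{itemize}
\end{lemma}

\textbf{Proof:} With $S=M+\diag\lambda$, consider
\[
\{(M,\lambda,V,W)\in\mathcal L\times\mathbb R^n\times\Omega^2:VS=WS=0\}.
\]
By (F3), this set is a finite union of manifolds $\mathcal C_k$. By (F2), almost every $M$ is a regular value of all the projections $\mathcal C_k\to\mathcal L$. Fix such an $M$ and a point $(M,\lambda,V,W)\in\mathcal C_k$. Every tangent vector $(\dot M,\dot\lambda,\dot V,\dot W)$ to $\mathcal C_k$ at this point satisfies
\begin{equation}\label{tan}
\dot V\in T_V,\qquad\dot VS+V(\dot M+\diag\dot\lambda)=0,
\end{equation}
and the same relations for $W$.

(a) By regularity, for each diagonal $D$ we can choose a tangent vector with $\dot M=DM+MD$, depending linearly on $D$. Then
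\[
\dot M+\diag\dot\lambda=DS+SD+E_D
\]
for a diagonal matrix $E_D$ that is linear in $D$. Put $V_D=\dot V+VD$. The normal component of $V_D$ is $VD$, so every $p\times n$ matrix is uniquely of the form $\xi+V_D$ with $\xi\in T_V$. By \eqref{tan} and $VS=0$, we have $V_DS=-VE_D$, which is orthogonal to $T_V$. Therefore
\[
Q(\xi+V_D)=Q(\xi)-\langle E_D,D\rangle .
\]
So the inertia of $Q$ is the inertia of $H_V$ plus that of the form $D\mapsto-\langle E_D,D\rangle$. The same computation applies to $W$, with the same $Q$ and the same $E_D$. Hence $H_V$ and $H_W$ have equal inertia.

(b) The fiber of $\mathcal C_k$ over $M$ is a manifold. Now let $(0,\dot\lambda,\dot V,\dot W)$ be any tangent vector to this fiber. With $V_D$ as in (a), \eqref{tan} gives
\[
0=\langle V_DS,\dot V\rangle=\langle V_D,\dot VS\rangle=-\langle D,\diag\dot\lambda\rangle
\]
for every diagonal $D$, so $\dot\lambda=0$. Thus $\lambda$ is constant on each of the countably many components of the fibers. Every multiplier occurs in some fiber, as one sees by taking $W=V$. $\hfill\blacksquare$

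\subsection{Convergence analysis for the synchronous algorithm}
We now combine the three lemmas. The rank reduction below is the one of \cite{Barvinok,Pataki}, and the descent direction at a rank-deficient point comes from \cite{BM,Journee}.

\textbf{Proof of Theorem \ref{main}:} Let $M$ be as in Lemma \ref{lem_gen}. Since $f$ is bounded, \eqref{dec} gives $V(t+1)-V(t)\to0$. By \eqref{grad}, every limit point of $V(t)$ is critical. Each coordinate of $\lambda(V(t))$ is a bounded sequence whose increments tend to zero, so its limit points fill an interval. By Lemma \ref{lem_gen}(b), this interval is a single point. Hence every trajectory converges to one of the countably many sets $K_\lambda$. Fix $\lambda$ and $V\in K_\lambda$.

Suppose that $S\succeq0$. Every feasible $X$ in \eqref{sdp} satisfies
\[
\langle M,X\rangle=\langle S,X\rangle-\tr S\ge-\tr S=f(V).
\]
So all points of $K_\lambda$ solve \eqref{bm}, and their Gram matrices solve \eqref{sdp}.

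Suppose instead that $z'Sz<0$ for some $z$. Since $p(p+1)/2>n$, there is a symmetric $p\times p$ matrix $B\ne0$ with $v_j'Bv_j=0$ for all $j$. Multiply $B$ by a real number so that its largest eigenvalue is $1$, and let $u$ be a corresponding unit eigenvector. Then $W=(I-B)^{1/2}V$ lies in $K_\lambda$ and $u'W=0$. Consequently $uz'\in T_W$ and $Q(uz')=z'Sz<0$, so $H_W$ has a negative eigenvalue. By Lemma \ref{lem_gen}(a), the set $K=K_\lambda$ satisfies the hypotheses of Lemma \ref{lem_cone}. Only a null set of initial points is therefore attracted to it.

A countable union of null sets is null, so the first case occurs almost surely. $\hfill\blacksquare$

The corollary needs one further published result, which was not used above. By \cite[Theorem 2.9]{ABS}, a sequence $x_t$ in the compact domain of a semi-algebraic function $\phi$, continuous on that domain, converges if there are $a,b>0$ such that
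\begin{align*}
\phi(x_t)-\phi(x_{t+1})&\ge a\|x_{t+1}-x_t\|^2,\\
\operatorname{dist}(0,\partial\phi(x_{t+1}))&\le b\|x_{t+1}-x_t\|
\end{align*}
for all $t$. Here $\partial\phi$ is the limiting subdifferential.

\textbf{Proof of Corollary \ref{cor}:} Let $\phi=f$ on $\Omega$ and $\phi=+\infty$ elsewhere. Then $2G(V)\in\partial\phi(V)$, and $G$ is Lipschitz on $\Omega$. Hence \eqref{dec} and \eqref{grad} imply the two conditions, and $V(t)$ converges to a critical point. Apply Lemma \ref{lem_cone} with $K=\{V\}$ for each strict saddle $V$. The interiors of countably many of the resulting neighborhoods cover all strict saddles, so the limit is almost surely not one of them. Finally, \eqref{sdp} and \eqref{bm} have the same optimal value when $p(p+1)/2>n$ \cite{Barvinok,Pataki}. $\hfill\blacksquare$

\section{Examples}\label{sec_ex}
In this section, we show that both corrections to \cite[Theorem 3.1]{JZSC} are necessary, even for non-negative $M$ and $p>\sqrt{2n}$.

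\textit{Example 1 (initialization):} Algorithm 1 of \cite{JZSC} sets all columns equal to one unit vector $v_0$. Every column of $VM$ is then parallel to $v_0$, so the initial point is critical and the algorithm never moves. If $M\neq0$ is non-negative, the value of $f$ there is $\sum_{j,l}M_{jl}>0$. The mean of $f$ over $\Omega$ is zero, so this point is not optimal, however $v_0$ is drawn.

\textit{Example 2 (exceptional matrices):} We take a member of the family of \cite{OSV} and show that it traps DSA. Let $n=12$ and $p=6$, and let one agent hold all indices. With $\mathbf 1$ the all-ones vector and $z=(1,1,1,-1,-1,-1)'$, put
\[
P=11I+2(\mathbf 1\mathbf 1'-zz'),\qquad S=\begin{bmatrix}P&P\\P&P\end{bmatrix}.
\]
The matrix $M=S-11I$ is non-negative and has zero diagonal. Let $Y$ be the $6\times6$ matrix with columns $v_j+v_{j+6}$, and define
\[
F(V)=f(V)+\tr S=\langle YP,Y\rangle .
\]
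Taking $v_j=v_{j+6}=z_ju$ for a unit vector $u$ gives $F=4z'Pz=-24$. We show that $F\ge0$ along every trajectory that starts near the critical point $V^\circ=[I,\,-I]$.

If $x\in\mathbb R^6$ has a zero entry, then $(z'x)^2\le5\|x\|^2$, so $x'Px\ge\|x\|^2$. Column $j$ of $Y$ is orthogonal to $v_j-v_{j+6}$, which tends to twice the $j$th coordinate vector as $V\to V^\circ$. Hence the diagonal of $Y$ is $o(\|Y\|)$. Applying the bound on $P$ to the rows of $Y$, with the diagonal set to zero, shows that
\[
F(V)\ge\tfrac12\|Y\|^2\qquad\text{near }V^\circ .
\]
Next let $U=[Y,\,Y]$. For unit vectors $v,w$ we have $v'(v+w)=\|v+w\|^2/2$, so $\Pi_VU=U+O(\|Y\|^2)$. Since $VS=[YP,\,YP]$, it follows that near $V^\circ$
\[
\langle G(V),U\rangle=\langle VS,\Pi_VU\rangle=2F+O(\|Y\|^3)\ge F .
\]
As $\|U\|\le2\sqrt F$, this gives $\sqrt{F(V)}\le2\|G(V)\|$.

Choose a ball $\mathcal B\subset\Omega$ about $V^\circ$ such that these estimates hold on $\mathcal B\cup h(\mathcal B)$. For $V\in\mathcal B$ with $F(V)>0$, \eqref{dec} and \eqref{grad} yield
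\begin{align*}
\sqrt{F(V)}-\sqrt{F(h(V))}&\ge\frac{F(V)-F(h(V))}{2\sqrt{F(V)}}\\
&\ge\frac{c}{4C}\|h(V)-V\| .
\end{align*}
A point of $\mathcal B$ with $F(V)=0$ has $Y=0$ and is fixed. We now sum over the iterations, as in the classical length estimate of \L ojasiewicz. Up to and including a first exit from $\mathcal B$, a trajectory has length at most $(4C/c)\sqrt{F(V(0))}$. This bound tends to zero as $V(0)\to V^\circ$, so trajectories that start close enough never leave $\mathcal B$. Hence, for any step sizes satisfying \eqref{step}, a uniformly random initialization keeps the optimality gap at least $24$ forever with positive probability.

\section{Conclusion}\label{sec_con}
This paper has proved that the distributed synchronous algorithm converges almost surely to the optimal solutions, for every network in the model of \cite{JZSC} and almost all weights on it. The proof rests on two descent inequalities, one quadratic form for pairs of trajectories, and the equality of the Hessian inertias at critical points with a common multiplier. The asynchronous algorithm of \cite{JZSC} is not the iteration of a single map, and it is not treated here. It would be of interest to know whether a similar quadratic form can accommodate communication delays.

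\end{document}
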